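\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition*}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ov}{ov}

\title{Convex Relaxations of Best Subset Selection:\\
Superpolynomial Sample Lower Bounds under Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best subset selection predicts a $k$-sparse linear response from $O(k\log d)$
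Gaussian samples, however strongly the $d$ features are correlated. It is a
basic open question whether a tractable method can do so from a number of
samples polynomial in $k$ and $\log d$. Published lower bounds for broad
classes of methods stop at about $k^2$ samples. We prove, without any
complexity assumption, that the answer is negative for semidefinite
relaxations. Let $k=\lfloor\log_2 d\rfloor$. For every relaxation of the
sparsity constraint of size at most $d^{k^{1-\varepsilon}}$, chosen
independently of the data, there is a covariance matrix on which it fails even
with $\exp(k^c)$ samples, where $c=c(\varepsilon)>0$. This size is close to the
cost $d^k$ of exhaustive search. For the sum-of-squares hierarchy of order
$k^{1-\varepsilon}$, we obtain a lower bound of $k^{(\log d/\log k)^c}$ samples
for all sparsities between a power of $\log d$ and a small power of $d$.
\end{abstract}

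\section{Introduction}\label{sec:intro}

Let $A$ be an $n\times d$ matrix, let $y\in\R^n$, and fix a sparsity level $k$.
The \emph{best subset selection} problem is
\begin{equation}\label{P0}\tag{P0}
\min_x\ \norm{Ax-y}_2\quad\text{s.t.}\quad\norm{x}_0\le k .
\end{equation}
Its statistical appeal is that it does not need a well-conditioned design.
Suppose that the rows of $A$ are i.i.d.\ $\mathcal N(0,\Sigma)$, and that $y$
equals $Ax_0$ plus standard Gaussian noise, with $x_0$ being $k$-sparse. For
every $\Sigma$, a solution $\hat x$ of \eqref{P0} satisfies, with high
probability \cite{RWY},
\begin{equation}\label{eq:fast}
\tfrac1n\norm{A(\hat x-x_0)}_2^2=O\Big(\frac{k\log d}{n}\Big).
\end{equation}
Without noise, $2k$ samples determine $x_0$ whenever $\Sigma$ is nonsingular.

Problem \eqref{P0} is NP-hard \cite{Nat}, and much work has aimed to keep these
guarantees at a lower cost. One route uses nonconvex penalties. Amir, Basri and
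Nadler \cite{ABN} showed that the trimmed lasso gives stable recovery as soon as
every $2k$ columns of $A$ are linearly independent. Their guarantee presupposes
that the nonconvex objective has been optimized successfully. A second route
keeps convexity and describes the sparse vectors more tightly than the $\ell_1$
ball does. It includes the relaxations behind mixed integer programming
\cite{BKM}, Boolean and perspective relaxations \cite{PWE,DCL}, rank-one
convexification \cite{AG}, and the sum-of-squares (SoS) hierarchy. Neither route
is known to give an efficient method that works for all $\Sigma$ with
$\mathrm{poly}(k,\log d)$ samples.

An exponential gap between efficient and inefficient methods has been
anticipated \cite{KKMR24}, but published lower bounds fall well short of it.
Some apply only to algorithms that must output a sparse vector \cite{ZWJ,GVV}.
Others give a bound polynomial in $d$, but only for the preconditioned lasso
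\cite{KKMR21}. Closest to our setting are the works of Buhai, Ding and Tiegel
\cite{BDT} and of Kelner, Koehler, Meka and Rohatgi \cite{KKMR24}. Both reduce
from sparse PCA with a negative spike, and give evidence that about $k^2$
samples are needed. The instances of \cite{BDT} are solved by the lasso with
$O(k^2\log d)$ samples. Chandrasekaran, Meka and Stavropoulos \cite{CMS} point
out the lack of SoS lower bounds, and even of an accepted candidate for a hard
design.

In this work we establish a stretched-exponential gap for the convex route.
First, we show that SoS needs superpolynomially many samples, even at an order
close to that of exhaustive search. Second, we show the same for every linear,
second-order cone or semidefinite relaxation of the sparsity constraint, up to
size $d^{k^{1-\varepsilon}}$. Both results are stated in
Section~\ref{sec:theory}. The design, built in Section~\ref{sec:design}, is a
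product of layers. Each layer makes the relaxation accept a vector with
$m^{1+\gamma}$ nonzero entries as the image of a vector with only $m$.

The proof draws on several known ideas. The layers use smooth codes \cite{KT} of
the matching vector type \cite{Efr,DGY}, and we make no priority claim for
building designs from such codes. Their analysis follows the method of local
distributions for constraint satisfaction problems \cite{Gri,BGMT,BCK,KMOW},
with closed sets defined as in Hrushovski's construction \cite{Hru}. Our main
technical step is a form of this method that can be composed across layers. The
passage to general relaxations uses a theorem of Lee, Raghavendra and Steurer
\cite{LRS}.

\paragraph{Notations and Definitions}
We write $\norm{x}_\Sigma^2=x^T\Sigma x$ and $[a]_+=\max\{a,0\}$. For a matrix,
$\norm{\cdot}$ is the operator norm. For finite sets $U$ and $\Lambda$, a
\emph{labeling} $\lambda\in\Lambda^U$ is encoded by the vector
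$\chi(\lambda)\in\{0,1\}^{U\times\Lambda}$ with ones at the positions
$(u,\lambda_u)$. A function on $\Lambda^U$ has \emph{degree} at most $r$ if it
is a sum of functions of at most $r$ coordinates each. A
\emph{pseudo-expectation of order $r$} is a linear functional $\pE$ on the
functions of degree at most $2r$, such that $\pE 1=1$ and $\pE f^2\ge0$ for all
$f$ of degree at most $r$.

\section{Theory for convex relaxations}\label{sec:theory}

We first specify the relaxations under study and what it means for them to
fail, and then state the lower bounds. All proofs appear in
Appendix~\ref{sec:proofs}.

\subsection{Semidefinite relaxations}

The squared objective of \eqref{P0} is an affine function of $(x,xx^T)$. A
relaxation replaces this pair by a matrix
\begin{equation}\label{eq:X}
X=\begin{pmatrix}1&x^T\\x&Z\end{pmatrix}\succeq0,
\end{equation}
and replaces the residual by
\begin{equation}\label{eq:res}
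\res(X;A,y)=\big(\tr(A^TAZ)-2y^TAx+\norm{y}_2^2\big)^{1/2}
=\big\lVert\,[-y,\ A]\,X^{1/2}\big\rVert_F .
\end{equation}
Since $Z\succeq xx^T$, we have $\res(X;A,y)\ge\norm{Ax-y}_2$, with equality when
$Z=xx^T$. Let $\mathcal B_k$ be the set of vectors in $\{0,1\}^d$ with exactly
$k$ ones.

\begin{definition*}
A \emph{relaxation of size $s$} is a set $\K$ of matrices of the form
\eqref{eq:X} with two properties. It contains the matrix with $Z=xx^T$ for every
$x\in\mathcal B_k$, and it is a linear image of an affine slice of the cone of
$s\times s$ positive semidefinite matrices.
\end{definition*}

The relaxed estimator minimizes $\res(X;A,y)$ over $X\in\K$. Linear and
second-order cone formulations are special cases. We only require $\K$ to
contain the binary sparse vectors, which makes a lower bound stronger: the
relaxation may use the exact sparsity, signs and magnitudes of the signal.

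The relaxation $\mathrm{SoS}_r$ consists of the moment matrices
$\pE[(1,x)(1,x)^T]$. Here $\pE$ ranges over the normalized linear functionals on
polynomial functions of degree at most $2r$ on $\mathcal B_k$ that are
nonnegative on squares of polynomials of degree at most $r$.

\begin{definition*}
A relaxation $\K$ \emph{fails on $\Sigma$ up to $N$} if there is
$x_0\in\mathcal B_k$ with $\big|\norm{x_0}_\Sigma-1\big|\le1/N$ for which the
following holds. For every $n\le N/100$, with probability at least
$1-4\exp(-N/100)$ over a matrix $A$ with $n$ i.i.d.\ $\mathcal N(0,\Sigma)$
rows,
\begin{enumerate}
\item for every $y$ with $\norm{y}_2\le5\sqrt n$, some $X\in\K$ has
$\res(X;A,y)\le N^{-4}$;
\item some $X\in\K$ has $\res(X;A,Ax_0)\le N^{-4}$ and $\tr(\Sigma Z)\le1+1/N$,
yet $\norm{x-x_0}_\Sigma^2\ge2$.
\end{enumerate}
\end{definition*}

Property 1 says that the relaxation fits arbitrary responses. In the noisy model
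of Section~\ref{sec:intro}, \emph{every} relaxed optimum then reproduces the
noise. Its prediction error $\frac1n\norm{A(x-x_0)}_2^2$ is $1+o(1)$ for large
$n$, in contrast to \eqref{eq:fast}. Property 2 concerns noiseless data. It gives
a nearly exact fit that predicts worse than the zero vector, and that cannot be
excluded by a bound on the signal variance.

\subsection{Sample size lower bounds}

Our first result concerns the SoS hierarchy.

\begin{theorem}\label{thm:sos}
For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds
for all large $d$. If $(\log d)^C\le k\le d^{1/C}$ and $r\le k^{1-\varepsilon}$,
then $\mathrm{SoS}_r$ fails on some positive definite $\Sigma$ up to some
\[
N\ge k^{(\log d/\log k)^c}.
\]
\end{theorem}

In particular, the required number of samples exceeds any given power of $k$
already when $d$ is a large enough power of $k$. The next theorem covers all
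relaxations.

\begin{theorem}\label{thm:sdp}
For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for
all large $k$ and all $d\ge2^k$. Every relaxation of size at most
$d^{k^{1-\varepsilon}}$ fails on some positive definite $\Sigma$ up to some
\[
N\ge\exp(k^c).
\]
\end{theorem}

Take $k=\lfloor\log_2d\rfloor$. Then \eqref{P0} has small prediction error with
$O(k^2)$ samples, while the relaxation fails with $\exp(k^c)/100$ samples. The
exponent $k^{1-\varepsilon}$ in the size is nearly optimal. Indeed, the convex
hull of the matrices coming from $\mathcal B_k$ is a relaxation of size
$\binom dk\le d^k$, and it performs exhaustive search over binary signals.

Since $\Sigma$ is nonsingular, every $2k$ columns of $A$ are almost surely
independent once $n\ge2k$. The guarantee of \cite{ABN} therefore applies to these
designs, and a global minimizer of the trimmed lasso objective recovers $x_0$
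from $2k$ noiseless samples.

\section{The layered design}\label{sec:design}

Both theorems rest on a matrix $W$ with $N\gg k$ rows, such that the relaxation
accepts every point of a fine grid in $[-1,1]^N$ as a sum of $k$ columns of $W$.
The design is then a Gaussian projection of $W$.

Fix $\gamma\in(0,1/8)$, and put $\kappa=\lceil2/\gamma\rceil+1$ and
$C_0=72\kappa$. Throughout, $k$ is large in terms of $\gamma$, and the number of
layers $T\ge1$ satisfies
\begin{equation}\label{eq:T}
C_0^T\le k^{\gamma/20}.
\end{equation}
Set $m_0=k$, $m_{\ell+1}=\lceil m_\ell^{1+\gamma}\rceil$ and $N=m_T$, so that
\begin{equation}\label{eq:N}
k^{(1+\gamma)^T}\le N\le k^{2^T}.
\end{equation}
Finally, let $R=\lceil k^{\gamma/10}\rceil$, and let $q$ be a prime with
$R^3<q\le2R^3$. Then $q^2\le k^\gamma/4$.

\subsection{A smooth code over the reals}

The first lemma writes each standard basis vector $\one_\beta$ as a sum of $q$
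vectors from a fixed list. Each summand on its own is almost independent of
$\beta$.

\begin{lemma}\label{lem:code}
Let $\Gamma$ be a set with $N^6\le|\Gamma|\le R^{R/2}$. There are a finite field
$\Omega$ with $|\Gamma|\le|\Omega|\le|\Gamma|^9$, a map
$\Phi:\Omega\to\R^\Gamma$ with entries bounded by $|\Gamma|$, and distributions
$\nu_\beta$ on $\Omega^q$, for $\beta\in\Gamma$, such that:
\begin{enumerate}
\item every $\xi$ in the support of $\nu_\beta$ satisfies
$\sum_i\Phi(\xi_i)=\one_\beta$;
\item all $q$ marginals of $\nu_\beta$ equal one distribution $\pi_\beta$, and
$\big||\Omega|\pi_\beta(z)-1\big|\le\frac1{2N}$ for all $z\in\Omega$.
\end{enumerate}
\end{lemma}

\subsection{A single layer}

A layer places one copy of this code on each edge of a hypergraph. The
hypergraph has many more edges than vertices, but its small vertex sets overlap
few edges more than once.

\begin{lemma}\label{lem:graph}
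For every set $U$ of size $m\ge k$, there is a list $E$ of
$\lceil m^{1+\gamma}\rceil$ subsets of $U$ of size $q$ such that
\begin{equation}\label{eq:expand}
\sum_{e\in E}\big[|e\cap P|-1\big]_+\le(\kappa-1)|P|
\qquad\text{for all }P\subseteq U\text{ with }|P|\le m^{1-3\gamma}.
\end{equation}
\end{lemma}

Take such a pair $(U,E)$ with $|E|\le N$, and a set $\Gamma$ as in
Lemma~\ref{lem:code} with a distinguished element $\beta^0$. Order each edge $e$,
so that $\nu_\beta$ becomes a distribution on $\Omega^e$. Choose distinct points
$\alpha_e\in\Omega$, and for each edge choose a tuple $(\xi^0_{e,u})_{u\in e}$ in
the support of $\nu_{\beta^0}$. Let $\Lambda$ be the set of polynomials over
$\Omega$ of degree less than $4\kappa$, so that
\begin{equation}\label{eq:growth}
|\Gamma|\le|\Lambda|\le|\Gamma|^{36\kappa}.
\end{equation}
For $u\in e$ and $\lambda_u\in\Lambda$, put
$z_{e,u}(\lambda_u)=\lambda_u(\alpha_e)+\xi^0_{e,u}$. The \emph{layer} is the
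linear map $V:\R^{U\times\Lambda}\to\R^{E\times\Gamma}$ whose column
$(u,\lambda_u)$ has the block $\Phi(z_{e,u}(\lambda_u))$ at each $e\ni u$, and
zeros elsewhere. Thus
\begin{equation}\label{eq:V}
\big(V\chi(\lambda)\big)_e=\sum_{u\in e}\Phi\big(z_{e,u}(\lambda_u)\big).
\end{equation}
We take the zero polynomial as the distinguished element of $\Lambda$. Then $V$
maps the encoding of the all-zero labeling to that of the all-$\beta^0$ labeling.

By counting, few edge labelings arise in this way from vertex labelings. The next
lemma, which is the core of the argument, says that all of them arise from
pseudo-expectations. It even allows the edge labeling to be a pseudo-expectation
itself, and this is what lets us stack layers.

\begin{lemma}\label{lem:layer}
Let $r\ge q$ and $6\kappa r\le|U|^{1-3\gamma}$. For every pseudo-expectation
$\pE'$ of order $12\kappa^2r$ on $\Gamma^E$, there is a pseudo-expectation $\pE$
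of order $r$ on $\Lambda^U$ such that
\[
\pE\,g\big(V\chi(\lambda)\big)=\pE'\,g\big(\chi(\beta)\big)
\]
for every polynomial $g$ of degree at most two.
\end{lemma}

\subsection{Stacking the layers}

Define the grid
\[
\Lambda_T=\{-1+2i/N^6:\ i=0,\dots,N^6\}\cup\{N^{-1/2}\},
\]
with distinguished element $N^{-1/2}$. For $\ell=T-1,\dots,0$, let $V_\ell$ be a
layer with $m_\ell$ vertices, $m_{\ell+1}$ edges and $\Gamma=\Lambda_{\ell+1}$,
and let $\Lambda_\ell$ be its set of vertex labels. The edges of $V_\ell$ serve
as the vertices of $V_{\ell+1}$. Let $V_T$ be the matrix whose column
$(i,a)\in\{1,\dots,N\}\times\Lambda_T$ is $a\one_i$, so that $V_T\chi(t)=t$. Put
\[
W_0=V_TV_{T-1}\cdots V_0 .
\]

\begin{lemma}\label{lem:stack}
The matrix $W_0$ is well defined. It has $N$ rows and
$k|\Lambda_0|\le k^{8C_0^T}$ columns, and $\norm{W_0}\le|\Lambda_0|^{3T+1}$. The
all-zero labeling satisfies $\norm{W_0\chi(0)}_2=1$. For every
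$t\in\Lambda_T^N$, there is a pseudo-expectation of order
$\lfloor k^{1-4\gamma}\rfloor$ on $\Lambda_0^k$ with
\[
\pE\,\norm{W_0\chi(\lambda)-t}_2^2=0 .
\]
\end{lemma}

\subsection{From the layers to a Gaussian design}

A general relaxation could be tailored to $W_0$. We prevent this by repeating the
columns of $W_0$ according to a random table.

\begin{lemma}\label{lem:lift}
Let $d\ge2^k$, and let $\K$ be a relaxation of size at most $d^{k^{1-6\gamma}}$.
There are $W\in\R^{N\times d}$ and $x_0\in\mathcal B_k$ with $\norm{Wx_0}_2=1$
such that
\begin{equation}\label{eq:fit}
\text{for every }t\in\Lambda_T^N,\text{ some }X\in\K\text{ has }
\tr Z=k\text{ and }\res(X;W,t)\le N^{-6}.
\end{equation}
\end{lemma}

The last lemma passes from $W$ to the regression model.

\begin{lemma}\label{lem:gauss}
Suppose that $\K$ and $W$ satisfy \eqref{eq:fit}, and that $\norm{Wx_0}_2=1$ for
some $x_0\in\mathcal B_k$. Let $\eta=N^{-6}/d$. Then $\K$ fails on
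$\Sigma=W^TW+\eta^2I$ up to $N$.
\end{lemma}

\paragraph{Summary}
No semidefinite relaxation of the sparsity constraint that is much smaller than
exhaustive search attains polynomial sample complexity on all Gaussian designs.
The results have two limits. First, they concern relaxations and not all
efficient algorithms. In particular, Theorem~\ref{thm:sdp} does not cover a
feasible set computed from $\Sigma$ or $A$, and neither theorem covers nonconvex
heuristics such as the homotopy of \cite{ABN}. Second, for $k=d^{o(1)}$ our bound
is $d^{o(1)}$. Whether $d^{\Omega(1)}$ samples are needed in that range is not
settled here.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The code and the hypergraph}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $b$ be the least integer with $R^b\ge|\Gamma|^2$, so that $b\le R$. Assign
distinct points $p_\mu\in\{0,\dots,R-1\}^b$ to the pairs $\mu\in\Gamma^2$. Let
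$\Omega$ be the field with $q^{b+2}$ elements, identified with $\F_q^{b+2}$.
Since $q\le R^4$ and $R^{12}<q^4\le|\Gamma|$,
\[
|\Gamma|\le|\Omega|\le(|\Gamma|^2R^3)^4\le|\Gamma|^9 .
\]
Define vectors in $\F_q^{b+2}$ by
\[
v_\mu=(p_\mu,\ \norm{p_\mu}_2^2,\ 1),\qquad
a_\mu=(-2p_\mu,\ 1,\ \norm{p_\mu}_2^2).
\]
Then $\ip{a_{\mu'}}{v_\mu}$ is the residue of the integer
$\norm{p_\mu-p_{\mu'}}_2^2\le bR^2<q$. It vanishes if and only if $\mu=\mu'$.

Draw independent uniform $c_\mu\in\F_q$, and define
\[
\Phi(z)_\beta=\frac1q\sum_{j\in\Gamma}
\cos\Big(\frac{2\pi}{q}\big(\ip{a_{(\beta,j)}}{z}-c_{(\beta,j)}\big)\Big).
\]
To sample from $\nu_\beta$, pick a uniform $j\in\Gamma$ and set $\mu=(\beta,j)$.
Then pick a uniform $z$ on the hyperplane $\ip{a_\mu}{z}=c_\mu$, and output
$(z+iv_\mu)_{i\in\F_q}$. Along this line, the cosine indexed by $\mu$ equals $1$,
and every other cosine sums to zero. This proves part 1.

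Each point $z+iv_\mu$ is uniform on the same hyperplane. Hence all marginals
agree, and
\[
|\Omega|\pi_\beta(z)=\frac{q}{|\Gamma|}\,
\#\{j:\ \ip{a_{(\beta,j)}}{z}=c_{(\beta,j)}\}.
\]
For fixed $\beta$ and $z$, this count is binomial with parameters $|\Gamma|$ and
$1/q$. By Hoeffding's inequality and a union bound, part 2 fails with probability
at most
\[
2|\Gamma|^{10}\exp\Big(-\frac{|\Gamma|}{2N^2q^2}\Big)
\le2|\Gamma|^{10}\exp\big(-|\Gamma|^{1/3}/2\big)<1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Choose the edges independently and uniformly. Fix $P$ of size $a$, with
$1\le a\le m^{1-3\gamma}$, and let $Y$ be the left-hand side of
\eqref{eq:expand}. An edge meets $P$ in $i$ vertices with probability at most
$(qa/m)^i$. Since $m^\gamma qa/m\le\frac12$,
\[
\E\,m^{\gamma Y}\le\big(1+2m^\gamma(qa/m)^2\big)^{|E|}\le\exp(a),
\]
where we used $|E|\le2m^{1+\gamma}$ and $q^2\le m^\gamma/4$. As
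$\gamma(\kappa-1)\ge2$, Markov's inequality shows that $P$ violates
\eqref{eq:expand} with probability at most $\exp(a)m^{-2a}$. The sum over all $P$
is at most $\sum_{a\ge1}(3/m)^a<1$.
\end{proof}

\subsection{A single layer}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
In Steps 1--4 we fix an edge labeling $\beta\in\Gamma^E$ and construct a
functional $\E_\beta$. In Step 5 we show that $\E_\beta F^2$ is a sum of squares
of low degree in $\beta$. Write $E(P)$ for the set of edges that meet $P$, and
put $\rho=2\kappa r$.

\medskip\noindent\emph{Step 1: local weights.}
Let $\Delta_e=|\Omega|\pi_{\beta_e}-1$. This function has mean zero on $\Omega$
and is bounded by $\theta=1/(2N)$. For $u\in U$, define
\[
w_u(\lambda_u)=\sum_{S\subseteq E(u),\ |S|\le2\kappa}\ \prod_{e\in S}
\Delta_e\big(z_{e,u}(\lambda_u)\big).
\]
The sum of $\theta^{|S|}$ over the nonempty $S$ is at most $(1+\theta)^N-1<1$.
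Add $\theta^{|S|}$ to each term with $S\neq\emptyset$, and subtract the total
from the term $1$. This shows that
\begin{equation}\label{eq:wpos}
w_u\text{ is a sum of nonnegative terms, each involving at most }2\kappa
\text{ coordinates of }\beta .
\end{equation}
For a uniform $\lambda_u$, any $4\kappa$ of the values $z_{e,u}(\lambda_u)$ are
independent and uniform. Fix $S'\subseteq E(u)$ with $|S'|\le2\kappa$, and
condition on the values indexed by $S'$. The terms of $w_u$ with
$S\not\subseteq S'$ average to zero, and the others sum to
$\prod_{e\in S'}(1+\Delta_e)$. Thus $w_u/|\Lambda|$ is a probability
distribution, under which any $2\kappa$ of the values $z_{e,u}$ are independent
with laws $\pi_{\beta_e}$.

Attach to each edge a variable $\xi_e\in\Omega^e$ and the factor
$\nu_{\beta_e}(\xi_e)$. Attach to each vertex the variable $\lambda_u$ and the
factor
\begin{equation}\label{eq:psi}
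\psi_u=\frac{w_u(\lambda_u)}{|\Lambda|}\prod_{e\ni u}
\frac{\one\{\xi_{e,u}=z_{e,u}(\lambda_u)\}}
{\pi_{\beta_e}(z_{e,u}(\lambda_u))}.
\end{equation}
Products of these factors obey two elimination rules.
\begin{itemize}
\item[(E1)] Suppose $\xi_e$ appears in its own factor and in at most one factor
$\psi_u$. Summing over $\xi_e$ removes $\nu_{\beta_e}$, together with the ratio
indexed by $e$ in $\psi_u$.
\item[(E2)] If at most $2\kappa$ ratios remain in $\psi_u$, then its sum over
$\lambda_u$ equals $1$, for all values of $\xi$.
\end{itemize}

\medskip\noindent\emph{Step 2: closed regions.}
A \emph{region} is a pair $B=(P_B,Q_B)$ with $P_B\subseteq U$,
$|P_B|\le|U|^{1-3\gamma}$ and $E(P_B)\subseteq Q_B\subseteq E$. Set operations on
regions act on both components. Define
\[
\cost(B)=|Q_B|-\sum_{u\in P_B}\big(|E(u)|-\kappa\big).
\]
The cost is additive over the elements of $B$, and \eqref{eq:expand} gives
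\begin{equation}\label{eq:cost}
\cost(B)\ge|P_B|+|Q_B\setminus E(P_B)|.
\end{equation}
Since $3\rho\le|U|^{1-3\gamma}$, a union of three regions of cost at most $\rho$
is a region. Call $B$ \emph{closed} if $\cost(B)\le\rho$ and no region containing
$B$ has smaller cost. Let $\Cl$ be the family of closed regions. It does not
depend on $\beta$, and it contains the empty region. Every set $S$ of at most
$2r$ vertices lies in a closed region. Indeed, $(S,E(S))$ has cost at most
$\kappa|S|\le\rho$, and we may take a region of least cost containing it.

If $B$ is closed and $\cost(D)\le\rho$, then
\[
\cost(B\cap D)=\cost(B)+\cost(D)-\cost(B\cup D)\le\cost(D).
\]
Now let $B,C\in\Cl$. The inequality gives $\cost(B\cap C)\le\rho$. Applied twice,
it gives $\cost(B\cap C)\le\cost(D)$ for every region $D\supseteq B\cap C$ of
cost at most $\rho$. Hence $B\cap C\in\Cl$.

For a set $H$ of vertices disjoint from $P_B$, define
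\[
\ov_B(H)=\sum_{e\in Q_B}|e\cap H|+\sum_{e\notin Q_B}\big[|e\cap H|-1\big]_+ .
\]
Adding $H$ and $E(H)$ to $B$ changes the cost by $\kappa|H|-\ov_B(H)$. So if $B$
is closed and the result is a region, then
\begin{equation}\label{eq:ov}
\ov_B(H)\le\kappa|H| .
\end{equation}

\medskip\noindent\emph{Step 3: consistency.}
For a set $D$ of vertices and edges, let $\mu_D$ be the product of their factors,
and let $\sum_D$ denote summation over their variables. If $D$ is a region, then
$\mu_D$ involves only the variables of $D$. We claim that for all $B,C\in\Cl$ and
every region $D\supseteq B\cup C$,
\begin{equation}\label{eq:peel}
\sum_{D\setminus(B\cup C)}\mu_{D\setminus(B\cup C)}=1,
\end{equation}
identically in the remaining variables.

We use induction on the size of $H=P_D\setminus(P_B\cup P_C)$. If $H$ is empty,
rule (E1) suffices. Otherwise, call a pair $(u,e)$ with $u\in H\cap e$
\emph{bound} if $e\in Q_B\cup Q_C$ or $|e\cap H|\ge2$. Since $i\le2(i-1)$ for
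$i\ge2$, the number of bound pairs is at most
\[
\ov_B(H)+\ov_C(H)\le2\kappa|H| .
\]
Some $u\in H$ therefore lies in at most $2\kappa$ bound pairs. Its other edges
lie outside $Q_B\cup Q_C$ and contain no other vertex of $D$. Eliminate these
edges by (E1), and then eliminate $u$ by (E2). What remains of $D$ is a region
containing $B\cup C$, so \eqref{eq:peel} follows by induction.

Taking $B$ and $C$ empty shows that $\mu_D$ is a probability distribution for
every region $D$. We write $\mu_D[f]$ for its expectation. By \eqref{eq:peel},
\begin{equation}\label{eq:cons}
\mu_D[f]=\mu_{B\cup C}[f]
\quad\text{if $f$ depends only on $B\cup C$, where }B,C\in\Cl
\text{ and }D\supseteq B\cup C .
\end{equation}
For a function $f$ of at most $2r$ labels, set $\E_\beta f=\mu_B[f]$, where $B$
is a closed region containing the relevant vertices. By \eqref{eq:cons}, applied
to the union of two such regions, the choice of $B$ does not matter. The
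functions of degree at most $2r$ have a product basis in which each function of a
set $S$ of coordinates is spanned by basis functions of $S$. Hence $\E_\beta$
extends linearly to all functions of degree at most $2r$.

\medskip\noindent\emph{Step 4: an orthogonal decomposition.}
Let $B,C\in\Cl$, and let $f$ depend only on the variables of $C$. Define
\[
\Pi_Bf=\sum_{C\setminus B}\mu_{C\setminus B}\,f ,
\]
which is a function of the variables of $B\cap C$. If $f$ depends only on a
smaller closed region $C'$, we may use $C'$ in place of $C$. This follows from
\eqref{eq:peel}, applied to $C'$ and $B\cap C$ inside $C$. Summing in two stages
then gives
\[
\Pi_B\Pi_{B'}=\Pi_{B\cap B'} .
\]
Thus the $\Pi_B$ are commuting projections on the functions of $C$, and $\Pi_C$
is the identity on them. For closed $B\subseteq C$, put
\[
f_B=\Pi_B\prod_{B'\in\Cl,\ B'\subsetneq B}(I-\Pi_{B'})\,f .
\]
Expand the product of $\Pi_B+(I-\Pi_B)$ over all closed $B\subseteq C$. A term
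vanishes unless the regions for which $\Pi_B$ was chosen are exactly those that
contain some closed $B_0$, and that term maps $f$ to $f_{B_0}$. Hence
\[
f=\sum_{B\subseteq C}f_B,\qquad\text{and}\qquad
\Pi_{B'}f_B=0\ \text{ whenever }B\not\subseteq B'.
\]

If $f$ depends on $B\in\Cl$ and $f'$ on $B'\in\Cl$, the factorization
$\mu_{B\cup B'}=\mu_{B\cap B'}\,\mu_{B\setminus B'}\,\mu_{B'\setminus B}$ gives
\[
\mu_{B\cup B'}[ff']=\mu_{B\cap B'}\big[(\Pi_{B'}f)(\Pi_Bf')\big].
\]
So components indexed by distinct closed regions are orthogonal.

Now let $F=\sum_Sf^S$, where $f^S$ depends on the labels of a set $S$ of at most
$r$ vertices. Decompose each $f^S$ within a closed region $C_S$ containing $S$,
and let $F_B$ be the sum of $f^S_B$ over those $S$ with $B\subseteq C_S$. By
\eqref{eq:cons}, applied to a union of three closed regions,
$\E_\beta[f^Sf^{S'}]=\mu_{C_S\cup C_{S'}}[f^Sf^{S'}]$. Using \eqref{eq:cons}
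again, and orthogonality, we obtain
\begin{equation}\label{eq:sos}
\E_\beta F^2=\sum_{B\in\Cl}\mu_B\big[F_B^2\big].
\end{equation}

\medskip\noindent\emph{Step 5: dependence on $\beta$.}
Let $f$ be a function of the labels in $C\in\Cl$ that does not depend on $\beta$.
Let $B\subseteq C$ be closed, and let $H=P_C\setminus P_B$. In the sum defining
$\Pi_Bf$, use (E1) to eliminate every edge outside $Q_B$ that has at most one
vertex in $H$. At most $\ov_B(H)\le\kappa\rho$ edges then remain in the ratios
and in the factors $\nu$. Expand the at most $\rho$ weights $w_u$, $u\in H$, by
\eqref{eq:wpos}. This writes $\Pi_Bf$ as a sum of terms, each of which involves
$\beta_e$ or $\xi_e$ for at most $3\kappa\rho$ edges. The same holds for $F_B$,
which is a combination of such functions with coefficients independent of
$\beta$. Taking $B$ empty shows that $\E_\beta f$ has degree at most
$3\kappa\rho$ in $\beta$. We may therefore define
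\[
\pE f=\pE'\big[\E_\beta f\big].
\]

Consider a term of \eqref{eq:sos}. Call an edge of $B$ \emph{single} if it
contains exactly one vertex of $B$. By \eqref{eq:expand} and \eqref{eq:cost}, at
most $\kappa\rho$ edges of $B$ are not single. Let $e$ be a single edge with
vertex $u$. The product of $\nu_{\beta_e}$ and the corresponding ratio in
\eqref{eq:psi} is a distribution of $\xi_e$, determined by $\beta_e$ and
$\lambda_u$. Realize it by writing $\xi_e$ as a function of $\beta_e$,
$\lambda_u$ and an independent uniform seed $\omega_e\in[0,1]$.

Fix the seeds, the labels in $B$, and the variables $\xi_e$ of the edges that are
not single. Then $F_B$ becomes a function of $\beta$ of degree at most
$3\kappa\rho$. The part of $\mu_B$ that remains is $\prod_{u\in P_B}w_u$, times a
nonnegative function of at most $\kappa\rho$ coordinates of $\beta$. By
\eqref{eq:wpos}, it is a sum of nonnegative functions of at most $3\kappa\rho$
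coordinates, and each of these is the square of a function of the same
coordinates.

Consequently, $\mu_B[F_B^2]$ is an average over the seeds of sums of squares of
functions of degree at most $6\kappa\rho=12\kappa^2r$ in $\beta$. By
\eqref{eq:sos}, $\pE F^2\ge0$. Since also $\pE1=1$, the functional $\pE$ is a
pseudo-expectation of order $r$.

\medskip\noindent\emph{Step 6: the moments.}
Two edges $e,e'$ have at most $2q\le2r$ vertices, which lie in some closed region
$B$. On the support of $\mu_B$, the tuple $(z_{e,u}(\lambda_u))_{u\in e}$ equals
$\xi_e$, and $\xi_e$ lies in the support of $\nu_{\beta_e}$. By \eqref{eq:V} and
Lemma~\ref{lem:code}, $(V\chi(\lambda))_e=\one_{\beta_e}$ there, and likewise for
$e'$. Hence $\E_\beta\,g(V\chi(\lambda))=g(\chi(\beta))$ for every monomial $g$
of degree at most two. Applying $\pE'$ completes the proof.
\end{proof}

\subsection{Stacking the layers}

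\begin{proof}[Proof of Lemma~\ref{lem:stack}]
We have $N^6\le|\Lambda_T|\le N^7$. By downward induction, using
\eqref{eq:growth}, \eqref{eq:N} and \eqref{eq:T},
\[
N^6\le|\Lambda_\ell|\le N^{7(36\kappa)^{T-\ell}}\le k^{7C_0^T}\le R^{R/2}.
\]
So Lemma~\ref{lem:code} applies at every layer, and $k|\Lambda_0|\le k^{8C_0^T}$.
For $\ell<T$, the matrix $V_\ell$ has at most $|\Lambda_0|^2$ rows and columns,
and entries bounded by $|\Lambda_0|$. Thus $\norm{V_\ell}\le|\Lambda_0|^3$, and
clearly $\norm{V_T}\le|\Lambda_0|$. Each layer maps the distinguished labeling to
the distinguished labeling, so all $N$ entries of $W_0\chi(0)$ equal $N^{-1/2}$.

Let $r_\ell=(12\kappa^2)^\ell\lfloor k^{1-4\gamma}\rfloor$. Since
$m_\ell\ge k^{1+\ell\gamma}$ and $k$ is large, we have $r_\ell\ge q$ and
$6\kappa r_\ell\le m_\ell^{1-3\gamma}$ for all $\ell$. Evaluation at $t$ is a
pseudo-expectation of order $r_T$ on $\Lambda_T^N$. Apply Lemma~\ref{lem:layer}
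for $\ell=T-1,\dots,0$, with the quadratic polynomial
$g(v)=\norm{V_T\cdots V_{\ell+1}v-t}_2^2$. Its value is zero at the start, and
each application preserves this value.
\end{proof}

\subsection{General relaxations}

The \emph{psd rank} of a nonnegative matrix $M$ is the least $s$ for which
$M_{ij}=\tr(Y_iY'_j)$ with positive semidefinite $s\times s$ matrices $Y_i,Y'_j$.
A \emph{pseudo-density of degree $2r$} is a function $\mathcal D:\{0,1\}^m\to\R$
with $\E\mathcal D=1$ and $\E[\mathcal Dg^2]\ge0$ for all polynomials $g$ of
degree at most $r$, where $\E$ is the uniform average. We use the following
result.

\begin{theorem}[{\cite[Theorem 3.8 of the full version]{LRS}}]\label{thm:lrs}
There is an absolute constant $c_1>0$ with the following property. Let
$f:\{0,1\}^m\to[0,1]$ and $\zeta\in(0,1]$, and let $\mathcal D$ be a
pseudo-density of degree $2r$ with $\E[\mathcal Df]<-\zeta$. For $L\ge2m$,
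consider the matrix with entries $f(\sigma_S)$, indexed by the $m$-subsets $S$ of
$\{1,\dots,L\}$ and by $\sigma\in\{0,1\}^L$. Its psd rank is at least
\[
\Big(\frac{c_1\zeta L}{2rm^2\norm{\mathcal D}_\infty\log L}\Big)^{r/2}
\Big(\frac{\zeta}{\norm{\mathcal D}_\infty}\Big)^{3/2}\sqrt{\E f}\,.
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Adding the constraint $\tr Z=k$ to $\K$ leaves a relaxation of the same size $s$,
so we assume that it holds. Put
\[
h=\lceil\log_2|\Lambda_0|\rceil,\quad m=kh,\quad
r=\lfloor k^{1-4\gamma}\rfloor,\quad
L=\lfloor(d/k)^{1/h}\rfloor,\quad\delta=N^{-12}.
\]
By Lemma~\ref{lem:stack} and \eqref{eq:T}, $h\le k^\gamma\le r$. Since $d\ge2^k$,
\begin{equation}\label{eq:L}
\log L=(1-o(1))\frac{\log d}{h}\ge\frac{k^{1-\gamma}}{2}.
\end{equation}

Fix a surjection $\varphi:\{0,1\}^h\to\Lambda_0$, and extend it blockwise to a
map $\{0,1\}^m\to\Lambda_0^k$. For a \emph{table} $\sigma\in\{0,1\}^L$, define
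$W_\sigma\in\R^{N\times d}$ as follows. Index $kL^h\le d$ of its columns by the
tuples $(u,i_1,\dots,i_h)$. Let such a column equal the column
$(u,\varphi(\sigma_{i_1},\dots,\sigma_{i_h}))$ of $W_0$, and let the remaining
columns be zero. Say that $\sigma$ \emph{rejects} $t\in\Lambda_T^N$ if
$\res(X;W_\sigma,t)^2>\delta$ for all $X\in\K$. We claim that each $t$ is
rejected by at most $2^L\exp(-L/8)$ tables.

Suppose not. By Hoeffding's inequality,
$\sum_{i\le L/4}\binom Li\le2^L\exp(-L/8)$. The Sauer--Shelah lemma \cite{Sau}
then gives a set $I$ of at least $L/4$ positions on which the rejecting tables
take all possible patterns. List an $m$-subset $S\subseteq I$ in increasing order
and cut it into $k$ tuples of length $h$. The $u$-th tuple selects a column with
first index $u$, and these $k$ columns define a vector $x_S\in\mathcal B_k$. By
construction,
\[
\norm{W_\sigma x_S-t}_2^2=\Psi(\sigma_S),\qquad\text{where}\quad
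\Psi(z)=\norm{W_0\chi(\varphi(z))-t}_2^2 .
\]
Since every pattern occurs in a rejecting table, $\Psi>\delta$ on $\{0,1\}^m$.
Put $M=\max\Psi$ and $f=(\Psi-\delta/2)/M$, which takes values in $[0,1]$.

We first bound the psd rank from above. Let $\mathcal Y$ be the affine slice of
the semidefinite cone whose image is $\K$. For a rejecting $\sigma$, the quantity
$\res(X;W_\sigma,t)^2-\delta/2$ is a nonnegative affine function of
$Y\in\mathcal Y$. Restrict to the smallest face of the cone containing
$\mathcal Y$, where Slater's condition holds. By conic duality, this function
equals $\tr(YY'_\sigma)+c_\sigma$ on $\mathcal Y$, with $Y'_\sigma\succeq0$ and
$c_\sigma\ge0$; see also \cite{GPT}. Evaluate it at points $Y_S\in\mathcal Y$
that represent the vectors $x_S$. It follows that the matrix $(f(\sigma_S))$,
indexed by $S\subseteq I$ and $\sigma\in\{0,1\}^I$, has psd rank at most $s+1$.

For a lower bound, take $\pE$ from Lemma~\ref{lem:stack}, and let
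$\varphi^{-1}$ be a blockwise right inverse of $\varphi$. For a set $J$ of bits,
let $\phi_J(z)=(-1)^{\sum_{j\in J}z_j}$, and define
\[
\mathcal D=\sum_{|J|\le2r}\pE\big[\phi_J(\varphi^{-1}(\lambda))\big]\,\phi_J .
\]
Then $\E[\mathcal Dg]=\pE\,g(\varphi^{-1}(\lambda))$ for all $g$ of degree at
most $2r$, so $\mathcal D$ is a pseudo-density of degree $2r$. Each $\phi_J$ is a
product of two characters of degree at most $r$. By Cauchy--Schwarz, the
coefficients of $\mathcal D$ lie in $[-1,1]$, and so
$\norm{\mathcal D}_\infty\le(m+1)^{2r}$. The polynomial $\Psi$ has degree at most
$2h\le2r$, whence $\E[\mathcal D\Psi]=0$. With $\zeta=\delta/(4M)$, we get
$\E[\mathcal Df]=-2\zeta$ and $\E f\ge2\zeta$.

The bound on $\norm{W_0}$ gives $\log(1/\zeta)=O(Th)=O(k^\gamma\log k)$. Also,
$\log\norm{\mathcal D}_\infty=O(k^{1-4\gamma}\log k)$. By \eqref{eq:L}, both are
$o(\log L)$. Theorem~\ref{thm:lrs}, applied to the positions in $I$, yields
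\[
s+1\ge L^{r/3}\ge d^{\,r/(4h)}>d^{k^{1-6\gamma}}+1 .
\]
This contradicts the assumed size and proves the claim.

There are at most $N^{7N}$ targets $t$, and $N\le2^h=L^{o(1)}$. By a union bound,
some nonconstant table $\sigma$ rejects no target. Then $W=W_\sigma$ satisfies
\eqref{eq:fit}. It contains every column of $W_0$, so some $x_0\in\mathcal B_k$
has $Wx_0=W_0\chi(0)$, which is a unit vector.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Write $A=GW+\eta G'$, where $G\in\R^{n\times N}$ and $G'\in\R^{n\times d}$ have
independent standard Gaussian entries. Let $t_0=Wx_0$, and note that
$\norm{x_0}_\Sigma^2=1+\eta^2k$. Recall that for $a\le b$, the extreme singular
values of an $a\times b$ standard Gaussian matrix leave the interval
$\sqrt b\pm(\sqrt a+v)$ with probability at most $\exp(-v^2/2)$ on each side
\cite{DS}. Since $n\le N/100$, with probability at least $1-4\exp(-N/100)$,
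\[
\sigma_{\min}(G)\ge\frac{\sqrt N}2,\quad\norm{G}\le2\sqrt N,\quad
\norm{Gt_0}_2\le\frac{\sqrt N}4,\quad\norm{G'}\le3\sqrt{dN}.
\]
On this event, $\eta\norm{G'}\sqrt k\le3N^{-11/2}$.

Let $\norm{t}_2\le1$. Rounding its entries to $\Lambda_T$ moves $t$ by at most
$N^{-11/2}$. By \eqref{eq:fit} and the triangle inequality for the Frobenius norm
in \eqref{eq:res}, some $X\in\K$ with $\tr Z=k$ satisfies
\begin{equation}\label{eq:near}
\res(X;W,t)\le2N^{-11/2},
\end{equation}
and consequently
\begin{equation}\label{eq:near2}
\res(X;A,Gt)\le\norm{G}\res(X;W,t)+\eta\norm{G'}\sqrt k\le7N^{-5}.
\end{equation}
If $\norm{y}_2\le5\sqrt n\le\sqrt N/2$, the minimum norm solution of $Gt=y$ has
$\norm{t}_2\le1$. Property 1 now follows from \eqref{eq:near2}.

For property 2, let $t_1$ be the projection of $t_0$ onto the row space of $G$.
Then $\norm{t_1}_2\le\norm{Gt_0}_2/\sigma_{\min}(G)\le\frac12$. The reflection
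$t=2t_1-t_0$ is a unit vector with
\[
Gt=Gt_0,\qquad\norm{t-t_0}_2^2=4\big(1-\norm{t_1}_2^2\big)\ge3 .
\]
Take $X$ as above for this $t$. Since $\norm{Ax_0-Gt}_2\le3N^{-11/2}$, inequality
\eqref{eq:near2} gives $\res(X;A,Ax_0)\le N^{-4}$. By \eqref{eq:near},
\[
\tr(\Sigma Z)=\res(X;W,0)^2+\eta^2k\le(1+2N^{-11/2})^2+\eta^2k\le1+1/N,
\]
and $\norm{x-x_0}_\Sigma\ge\norm{Wx-t_0}_2\ge\sqrt3-2N^{-11/2}\ge\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Let $\gamma=\varepsilon/8$, and let $T$ be the largest integer with
$k^{8C_0^T}\le d$. For $C$ large, the assumption $k\le d^{1/C}$ gives $T\ge1$.
Also $C_0^T\le\log d\le k^{1/C}$, which gives \eqref{eq:T}.

Pad $W_0$ with zero columns to a matrix $W\in\R^{N\times d}$. The padded vector
$\chi(\lambda)$ lies in $\mathcal B_k$, and each of its entries depends on at
most one label. Hence the pseudo-expectations of Lemma~\ref{lem:stack} give
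points of $\mathrm{SoS}_r$ with $\tr Z=k$ and $\res(X;W,t)=0$. By
Lemma~\ref{lem:gauss}, $\mathrm{SoS}_r$ fails up to $N$.

Let $c'=\log(1+\gamma)/\log C_0$. By the maximality of $T$,
\[
(1+\gamma)^T\ge\Big(\frac{\log d}{8C_0\log k}\Big)^{c'}
\ge\Big(\frac{\log d}{\log k}\Big)^{c'/2},
\]
provided that $C\ge(8C_0)^2$. The bound on $N$ follows from \eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Let $\gamma=\varepsilon/8$, and let $T$ be the largest integer satisfying
\eqref{eq:T}. By Lemmas~\ref{lem:lift} and~\ref{lem:gauss}, every relaxation of
size at most $d^{k^{1-\varepsilon}}$ fails on some positive definite $\Sigma$ up
to $N$. With $c'$ as in the previous proof,
$(1+\gamma)^T\ge(k^{\gamma/20}/C_0)^{c'}$. By \eqref{eq:N}, $N\ge\exp(k^c)$ for
$c=\gamma c'/20$ and all large $k$.
\end{proof}

\end{document}
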